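\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\la}{\lambda}
\newcommand{\veps}{\varepsilon}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\ud}{\underline{d}}
\newcommand{\uk}{\underline{k}}
\newcommand{\uu}{\underline{u}}
\newcommand{\hV}{\widehat{V}}
\newcommand{\Sp}{\FF[\la]^{L}_{\ud}}
\newcommand{\Nr}{\mathcal{N}_r}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\df}{def}

\begin{document}

\title{Generic minimal indices of polynomial matrices with given entry degrees or low rank polynomial parameters}
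\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dopico and Van Dooren proved that the right minimal indices of a generic $m\times(m+n)$ polynomial matrix with given bounds on its row degrees differ by at most one. This paper determines all the generic minimal indices in a much larger class of spaces, where they can be arbitrarily far apart. These spaces consist of the matrices $A+\sum_e p_e(\la)B_e$ over an infinite field, where $A$ and the $B_e$ are fixed constant matrices and $p_e$ is any polynomial of degree at most $d_e$. The results are the following. (1) If every $B_e$ has rank one, or if the family is symmetric or skew-symmetric and every $B_e$ has rank at most three, then an exact maximum formula gives the generic minimal indices. Neither rank bound can be raised. (2) For arbitrary bounds on the degrees of the individual entries, including prescribed zeros, the formula is expressed through weighted matchings, both for unstructured and for skew-symmetric matrices. This identifies exactly the entrywise bounds for which the conclusion of Dopico and Van Dooren persists. (3) Over the real or complex numbers, the matrices with the generic indices, and the minimal bases of their null spaces, satisfy explicit perturbation bounds inside these spaces.
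\end{abstract}

\section{Introduction}\label{sec.intro}

The minimal indices of a polynomial matrix are the degrees of the vectors in the minimal bases of its null spaces. They appear as controllability indices of linear systems and as constraint lengths of convolutional codes \cite{For75,Kai80}. Since they can jump under arbitrarily small perturbations, a perturbation theory for minimal bases has to begin by finding their generic values in the space where the matrix is allowed to move.

Van Dooren and Dopico \cite{VD} did this for the $m\times(m+n)$ matrices of degree at most $d$. In \cite{DV} they treated the matrices whose rows have degrees at most $d_1,\ldots,d_m$. Their main result \cite[Theorems 5.3 and 6.2]{DV} is that a generic such matrix has \emph{full-trimmed-Sylvester-rank}. Equivalently, it is a minimal basis with row degrees $d_1,\ldots,d_m$ whose right minimal indices are \emph{almost homogeneous}, that is, they differ by at most one. This theorem gives no information when the entries of a row have different degree bounds, when some entries are zero or are fixed constants, or when entries are tied by a symmetry. Such matrices may all lie in its exceptional set.

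Related results are of two kinds. The first kind concerns sets without an arbitrary pattern. Generic eigenstructures are known for general, skew-symmetric, and odd grade symmetric polynomial matrices of bounded rank and degree \cite{DDDsym,DDDskew,DD17,DD18}. Lin and Lysek \cite{LL} determine the splitting types that occur in short exact sequences of vector bundles on the projective line. This corresponds to degree bounds of the form $a_i-b_j$, with the degrees of null vectors shifted accordingly. The second kind concerns pencils with a pattern. Iwata and Shimizu \cite{IS} characterized by matchings the \emph{sums} of the left and of the right minimal indices of a pencil whose nonzero coefficients are independent parameters. Pencils that also contain fixed constants are studied in \cite{IT}, and generic ranks and elementary divisors in \cite{Mur}. Individual minimal indices have been harder to obtain; see \cite{HCZ} for the present situation regarding controllability indices. We have not found in the literature a formula for them under arbitrary bounds on the degrees of the entries.

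We consider a constant affine family $L(y)=A+\sum_{e\in E}y_eB_e$ and replace each variable $y_e$ by an arbitrary polynomial of degree at most $d_e$. There is an evident source of null vectors of low degree. For $S\subseteq E$, take the null vectors that are annihilated by all the $B_e$ with $e\in S$. Generically they form a rational subspace of some dimension $\nu_S$, whose minimal indices have some sum $\omega_S$. Both numbers are read from minors. Our main result, Theorem \ref{thm.main}, states that for the families that we call \emph{admissible} there is no other source: generically, the polynomial null vectors of degree less than $k$ form a space of dimension
\[
\max_{S\subseteq E}\,(k\nu_S-\omega_S).
\]
These dimensions determine every right minimal index, and the left ones follow by transposition. A family is admissible if all the $B_e$ have rank one, or if it is symmetric or skew-symmetric and all the $B_e$ have rank at most three. The formula can fail for ranks two and four, respectively. It is also essential that all the coefficients of each polynomial are free. Thus we do not cover those patterns of \cite{HCZ,IS} in which a free coefficient of $\la$ accompanies a zero constant term.

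The genericity theorem of \cite{DV} is a case in which the maximum reduces to two terms. There it suffices to exhibit one matrix whose trimmed Sylvester matrices have full rank, and an inverse theorem for dual minimal bases supplies it. Here those matrices may be rank deficient throughout the space, and a different argument is needed. Its core is an independence criterion of the type of Rado's theorem \cite{Rado}. We prove it by splitting along tight sets, as Halmos and Vaughan \cite{HV} proved Hall's theorem, and by lowering degrees until a tight set appears. A similar tightening was used by Hoppe and Tardos \cite{HT} for flows over time. The special role of rank one and of skew-symmetric rank two coefficients in generic rank problems for constant matrices is known from the work of Lov\'asz \cite{Lov}.

Section \ref{sec.prelim} collects preliminaries and defines admissible families. Section \ref{sec.hulls} proves the independence criterion for matrices whose columns depend on disjoint sets of parameters, and Section \ref{sec.separation} reduces every admissible family to such a matrix. The main theorem and its sharpness are in Section \ref{sec.generic}. Section \ref{sec.entries} makes the theorem explicit for given entry degrees, Section \ref{sec.robust} gives the perturbation bounds, and Section \ref{sec.conclusions} contains the conclusions.

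\section{Preliminaries and the space $\Sp$}\label{sec.prelim}

Let $\KK$ be a field and let $P(\la)\in\KK[\la]^{m\times q}$. Its right null space over $\KK(\la)$ is denoted by $\Nr(P)$. A \emph{minimal basis} of a rational subspace is a polynomial basis with the least possible sum of degrees, and this sum is the \emph{order} of the subspace. The degrees $\veps_1\le\cdots\le\veps_\nu$ in a minimal basis of $\Nr(P)$ are the \emph{right minimal indices} of $P$. We say that $P$ is a minimal basis if its rows are a minimal basis of their span.

The \emph{Sylvester matrix} $S_k(P)$ is the matrix, in the monomial bases, of the map $x\mapsto Px$ on the polynomial vectors of degree less than $k$. It has $kq$ columns. Its right nullity is \cite{For75,Kai80}
\begin{equation}\label{eq.nk}
n_k(P)=\sum_{i=1}^{\nu}\max\{0,k-\veps_i\},\qquad k\ge0.
\end{equation}
Thus $n_{k+1}(P)-n_k(P)$ is the number of indices that are at most $k$. Moreover, if $\omega=\sum_i\veps_i$, then
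\begin{equation}\label{eq.line}
n_k(P)\ge k\nu-\omega,\quad\text{with equality if and only if $\veps_i\le k$ for all $i$.}
\end{equation}

A \emph{Pl\"ucker vector} of a subspace is the list of maximal minors of one of its bases. It is unique up to a scalar factor, and we take it to be $1$ for the zero subspace. A vector of polynomials, in one or several variables, is \emph{primitive} if its entries have greatest common divisor $1$. If $v$ is primitive and $\xi v$ is polynomial for a rational function $\xi$, then $\xi$ is a polynomial. We use the following facts from \cite{For75}.

\begin{theorem}\label{thm.forney}
The order of a subspace of $\KK(\la)^q$ is the degree of its primitive Pl\"ucker vector. The row space of $P$ and $\Nr(P)$ have the same Pl\"ucker vectors, up to signs and to indexing by complementary sets.
\end{theorem}

In particular, the minimal indices of a matrix with $m$ rows and degree at most $d$ are at most $md$, so they are determined by $n_1,\ldots,n_{md+1}$.

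Throughout the paper $\FF$ is an infinite field, $E$ is a finite nonempty set, and
\[
L(y)=A+\sum_{e\in E}y_eB_e,\qquad A,B_e\in\FF^{m\times q}.
\]
Given nonnegative integers $\ud=(d_e)_{e\in E}$, with maximum $d$, we study the affine space
\[
\Sp:=\Big\{A+\sum_{e\in E}p_e(\la)B_e\;:\;p_e\in\FF[\la],\ \deg p_e\le d_e\Big\}.
\]
A property holds \emph{generically} if it holds outside a proper algebraic subset of this space.

Let $c_{e,t}$ be independent indeterminates, and put
\[
\bp_e(\la)=\sum_{t=0}^{d_e}c_{e,t}\la^t,\qquad \bM(\la)=L(\bp(\la)).
\]
This is a polynomial matrix over $\FF(c)$. The minors of $S_k(M)$, for $M\in\Sp$, are specializations of those of $S_k(\bM)$. Hence $n_k(M)\ge n_k(\bM)$, and the matrices with strict inequality for some $k\le md+1$ form a proper algebraic set. Its complement consists exactly of the matrices with the same right minimal indices as $\bM$. We call these the \emph{generic right minimal indices}.

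For $f\in\FF[y]$, let $\deg_{\ud}f$ be the degree of $f$ when $y_e$ has weight $d_e$. The degree of a vector is the largest degree of its entries.

\begin{lemma}\label{lem.subst}
The substitution $y\mapsto\bp$ embeds $\FF(y)$ in $\FF(c)(\la)$, and $\deg f(\bp)=\deg_{\ud}f$ for $f\in\FF[y]$. It maps primitive vectors over $\FF[y]$ to primitive vectors over $\FF(c)[\la]$.
\end{lemma}

\begin{proof}
Let $f\ne0$ and $\delta=\deg_{\ud}f$. The coefficient of $\la^\delta$ in $f(\bp)$ is the part of $f$ of weight $\delta$ evaluated at the indeterminates $c_{e,d_e}$, so it is nonzero. Next, $\FF[c,\la]$ is the polynomial ring in $\la$, the $\bp_e$, and the $c_{e,t}$ with $t\ge1$. Therefore a primitive vector remains primitive over $\FF[c,\la]$, and then over $\FF(c)[\la]$ by Gauss's lemma.
\end{proof}

\begin{definition}\label{def.phi}
Let $\Phi\subseteq\FF(y)^q$ be the right null space of $L(y)$. For $S\subseteq E$, let
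\[
\Phi_S=\{x\in\Phi\;:\;B_ex=0\text{ for all }e\in S\},\qquad \nu_S=\dim\Phi_S,
\]
and let $\omega_S$ be the weighted degree $\deg_{\ud}$ of the primitive Pl\"ucker vector of $\Phi_S$.
\end{definition}

Let $\bM_S$ be obtained by appending to $\bM$ the rows of the $B_e$ with $e\in S$. By Lemma \ref{lem.subst}, $\Nr(\bM_S)$ is spanned by the image of $\Phi_S$. By the same lemma and Theorem \ref{thm.forney},
\begin{equation}\label{eq.MS}
\bM_S\text{ has $\nu_S$ right minimal indices, and their sum is }\omega_S.
\end{equation}

For $e\in E$, write $L=L_e+y_eB_e$. This is a pencil in $y_e$ over the field $\FF_e=\FF(y_f:f\ne e)$.

\begin{definition}\label{def.adm}
The family $L$ is \emph{admissible} if, for every $e\in E$, the right minimal indices of the pencil $L_e+y_eB_e$ over $\FF_e$ have sum at most one.
\end{definition}

This condition does not involve $\ud$. It holds automatically in two important cases.

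\begin{lemma}\label{lem.adm}
The family $L$ is admissible if $\rank B_e\le1$ for all $e$. It is also admissible if $L^T=L$ or $L^T=-L$, and $\rank B_e\le3$ for all $e$.
\end{lemma}

\begin{proof}
In the Kronecker form of $L_e+y_eB_e$, a singular block of index $\veps$ contributes $\veps$ to the rank of $B_e$ \cite[Chapter XII]{Gan}. So the left and right minimal indices together have sum at most $\rank B_e$. If $L^T=\pm L$, the left and right indices coincide.
\end{proof}

\section{Shift invariant hulls and matrices with separated columns}\label{sec.hulls}

In this section we compare the span of some columns of a Sylvester matrix with a larger space that behaves well when a degree bound is lowered.

Let $[v]$ be the polynomial part of a rational vector $v$, and define the backward shift $\tau v=[v/\la]$ on $\KK[\la]^r$. Note that $\tau[v]=[v/\la]$ for every rational $v$. A finite dimensional $\KK$-subspace $W\subset\KK[\la]^r$ is \emph{shift invariant} if $\tau W\subseteq W$. It is \emph{defined over} a subfield $\KK_0$ if it has a basis in $\KK_0[\la]^r$. For $g\in\KK[\la]^r$ and $k\ge0$, set
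\begin{align*}
V(g,k)&=\spn\{\la^tg:0\le t<k\},\\
\hV(g,k)&=\spn\{[\la^tg]:t\in\mathbb{Z},\ t<k\}=V(g,k)+\spn\{\tau^tg:t\ge1\}.
\end{align*}
The \emph{hull} $\hV(g,k)$ is the smallest shift invariant space that contains $[\la^{k-1}g]$. Dimensions do not change when the field of constants is extended, and we use this without comment.

\begin{lemma}\label{lem.lower}
Let $W$ be shift invariant and defined over $\KK_0$, let $a,b\in\KK_0[\la]^r$, and let $c_0,\ldots,c_\ell$ be independent indeterminates over $\KK_0$, with $\ell\ge1$. Put
\[
g'=a+(c_0+\cdots+c_{\ell-1}\la^{\ell-1})b,\qquad g=g'+c_\ell\la^\ell b.
\]
Then $\dim(W+\hV(g',k))\ge\dim(W+\hV(g,k))-1$.
\end{lemma}

\begin{proof}
The shift is nilpotent on $(W+\hV(g,k))/W$ and has the cyclic vector $[\la^{k-1}g]$. So the dimension of this quotient is the least $h\ge0$ with $[\la^{k-1-h}g]\in W$. Let $h'$ be the corresponding number for $g'$, and let $u=k-1-h'$. Then
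\[
[\la^ug']=[\la^ua]+\sum_{t=0}^{\ell-1}c_t[\la^{u+t}b]\in W.
\]
The space $W$ is defined over $\KK_0$, and $1,c_0,\ldots,c_{\ell-1}$ are linearly independent over $\KK_0$. Hence $[\la^{u+\ell-1}b]\in W$. Therefore
$[\la^{u-1}g]=\tau[\la^ug']+c_\ell[\la^{u+\ell-1}b]\in W$, which gives $h\le h'+1$.
\end{proof}

A polynomial vector is \emph{multiaffine} if it has degree at most one in each variable.

\begin{definition}\label{def.sep}
The vectors $g_1,\ldots,g_s$ are \emph{separated over $\KK_0$} if $g_j=\gamma_j(\bp)$, where $\gamma_j\in\KK_0[y_e:e\in E_j]^r$ is multiaffine, the finite sets $E_j$ are pairwise disjoint and possibly empty, and the coefficients of the $\bp_e$, $e\in\bigcup_jE_j$, are independent indeterminates over $\KK_0$.
\end{definition}

For nonnegative integers $\uk=(k_1,\ldots,k_s)$ and $J\subseteq\{1,\ldots,s\}$, write
\[
V_J(\uk)=\sum_{j\in J}V(g_j,k_j),\qquad \hV_J(\uk)=\sum_{j\in J}\hV(g_j,k_j),\qquad k(J)=\sum_{j\in J}k_j.
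\]
The following criterion is the main tool of the paper.

\begin{theorem}\label{thm.indep}
Let $g_1,\ldots,g_s$ be separated over $\KK_0$, and let $W$ be shift invariant and defined over $\KK_0$. The vectors $\la^tg_j$, with $1\le j\le s$ and $0\le t<k_j$, are linearly independent modulo $W$ if and only if
\begin{equation}\label{eq.hall}
f(J):=\dim(W+\hV_J(\uk))-\dim W\ge k(J)\quad\text{for all }J\subseteq\{1,\ldots,s\}.
\end{equation}
\end{theorem}

\begin{proof}
Necessity follows from $V_J\subseteq\hV_J$. We prove sufficiency, for all $\KK_0$ and $W$, by induction on $s+\sum_jk_j+\sum_j\sum_{e\in E_j}d_e$. Put $X=\{1,\ldots,s\}$.

A vector with $k_j=0$ can be discarded, so assume that all $k_j\ge1$. If all the $d_e$ are zero, then the $g_j$ do not depend on $\la$. In that case $\hV_X=V_X$, and \eqref{eq.hall} for $J=X$ is the conclusion. Otherwise, fix $j$ and $e\in E_j$ with $d_e\ge1$, and put
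\[
U=W+\hV_{X\setminus\{j\}}(\uk),\qquad v=\la^{k_j-1}g_j.
\]

\emph{Case 1: $f(J)=k(J)$ for some nonempty $J\ne X$.} By induction, the vectors belonging to $J$ are independent modulo $W$. Comparing dimensions gives
\[
W':=W+V_J(\uk)=W+\hV_J(\uk).
\]
So $W'$ is shift invariant. It is defined over the field obtained by adjoining to $\KK_0$ the indeterminates that belong to $J$, and the remaining $g_i$ are separated over that field. For $I\subseteq X\setminus J$,
\[
\dim(W'+\hV_I(\uk))-\dim W'=f(I\cup J)-f(J)\ge k(I).
\]
By induction, the vectors belonging to $X\setminus J$ are independent modulo $W'$. This settles the case.

\emph{Case 2: $v\notin U$.} Replacing $k_j$ by $k_j-1$ removes one generator from $\hV(g_j,k_j)$. For each $J\ni j$, this lowers $k(J)$ by one and $f(J)$ by at most one. So, by induction, all our vectors other than $v$ are independent modulo $W$.

Consequently, a nontrivial relation $\sum_ix_ig_i\in W$ with $\deg x_i<k_i$ must have $\deg x_j=k_j-1$. Then $x_jg_j\in U$ and $x_jg_j=\psi(\tau)v$, where $\psi(z)=z^{k_j-1}x_j(1/z)$ satisfies $\psi(0)\ne0$. Since $\tau$ is nilpotent on $(U+\hV(g_j,k_j))/U$, the map $\psi(\tau)$ is invertible there. Hence $v\in U$, a contradiction.

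\emph{Case 3: $v\in U$, and $f(J)\ge k(J)+1$ for all nonempty $J\ne X$.} Now $\hV(g_j,k_j)\subseteq U$, so $f(X)=\dim U-\dim W$. Set $c_{e,d_e}=0$. This lowers $d_e$ by one and changes only $g_j$. Let $f'$ be the resulting function. We check that it satisfies \eqref{eq.hall}.
\begin{itemize}
\item If $j\notin J$, then $f'(J)=f(J)$.
\item If $j\in J\ne X$, apply Lemma \ref{lem.lower} to the space $W+\hV_{J\setminus\{j\}}(\uk)$. As ground field take $\KK_0$ with all the indeterminates adjoined except the coefficients of $\bp_e$. Since $\gamma_j$ is multiaffine, $g_j=a+\bp_eb$ with $a,b$ over this field. We obtain $f'(J)\ge f(J)-1\ge k(J)$.
\item Since $U$ has not changed, $f'(X)\ge\dim U-\dim W=f(X)\ge k(X)$.
\end{itemize}
By induction, the specialized vectors together with a basis of $W$ over $\KK_0$ are linearly independent. A maximal minor of their coefficient matrix is therefore nonzero, and so it was nonzero before the specialization.
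\end{proof}

We write $G_J$ for the submatrix of $G$ formed by the columns in $J$.

\begin{corollary}\label{cor.sep}
Let $G=[g_1\ \cdots\ g_s]$ have separated columns, and let $k\ge0$. There is a set $J$, containing all the columns that do not depend on $\la$, such that $n_k(G)=n_k(G_J)$ and all the right minimal indices of $G_J$ are at most $k$.
\end{corollary}

\begin{proof}
Write $V_J(k)$ when all the $k_j$ equal $k$. Call $J$ \emph{closed} if $V_J(k)=\hV_J(k)$, that is, if $\tau^tg_j\in V_J(k)$ for all $j\in J$ and $t\ge1$. The columns that do not depend on $\la$ form a closed set. Let $J$ be a maximal closed set containing them, and let $W=V_J(k)$.

We claim that the vectors $\la^tg_j$, with $j\notin J$ and $0\le t<k$, are independent modulo $W$. If not, choose integers $0\le u_j\le k$, for $j\notin J$, with the least possible sum such that the vectors with $0\le t<u_j$ are dependent modulo $W$. Let $I=\{j:u_j>0\}$, which is nonempty. By minimality,
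\[
\dim(W+V_I(\uu))-\dim W=u(I)-1.
\]
Apply Theorem \ref{thm.indep} to $(g_j)_{j\in I}$, after adjoining the indeterminates of $J$ to the ground field. It gives $I'\subseteq I$ with $\dim(W+\hV_{I'}(\uu))-\dim W<u(I')$. The vectors belonging to $I'$ are then dependent modulo $W$, so $I'=I$ by minimality. It follows that
\[
W+\hV_I(\uu)=W+V_I(\uu)\subseteq V_{I\cup J}(k).
\]
Thus $I\cup J$ is closed, contrary to the choice of $J$. This proves the claim, and hence $n_k(G)=n_k(G_J)$.

Since $J$ is closed, $\tau$ maps $V_J(k+1)$ into $V_J(k)$. Its kernel there consists of constant vectors in the column space of $G_J$, so the kernel has dimension at most $\rank G_J$. From $n_l(G_J)=l|J|-\dim V_J(l)$ we get
\[
n_{k+1}(G_J)-n_k(G_J)\ge|J|-\rank G_J=\dim\Nr(G_J).
\]
By \eqref{eq.nk}, every right minimal index of $G_J$ is at most $k$.
\end{proof}

\section{Separation of the parameters of an admissible family}\label{sec.separation}

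The columns of $\bM$ are usually not separated. In a skew-symmetric matrix, for instance, every parameter that occurs does so in at least two columns. We now construct a matrix with separated columns and the same right minimal indices. The partition in the next lemma plays the role that the Gallai--Edmonds decomposition \cite{LP} plays for matchings.

\begin{lemma}\label{lem.partition}
Let $L$ be admissible. There are a partition $E=E_0\cup E_1\cup\cdots\cup E_s$, with $E_0$ possibly empty, and vectors $\pi_e\in\FF[y]^m$, for $e\notin E_0$, with the following properties. Here $C_j$ and $\Pi_j$ are obtained by stacking, respectively, the $B_e$ and the $\pi_e$ with $e\in E_j$.
\begin{itemize}
\item[\rm(a)] $C_0\Phi=0$. For $j\ge1$, the vector $\Pi_j$ is primitive and spans $C_j\Phi$.
\item[\rm(b)] $\Pi_j$ involves only the variables $y_e$ with $e\in E_j$.
\item[\rm(c)] $\Pi_j$ is multiaffine, and $\pi_e$ does not involve $y_e$.
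\end{itemize}
\end{lemma}

\begin{proof}
The space $\Phi_{\{e\}}$ is the common null space of $L_e$ and $B_e$. So it has a basis in $\FF_e^q$, and it contains $\Phi\cap\FF_e^q$. Let $E_0=\{e:\Phi_{\{e\}}=\Phi\}$. For $e\notin E_0$, admissibility shows that a minimal basis of $\Phi$ with respect to $y_e$ consists of vectors in $\FF_e^q$ and of one vector $x_0+y_ex_1$. Thus $\Phi_{\{e\}}$ is a hyperplane of $\Phi$ that does not contain this last vector.

Let $H_1,\ldots,H_s$ be the distinct hyperplanes so obtained, and let $E_j=\{e:\Phi_{\{e\}}=H_j\}$. The kernel of $C_j$ on $\Phi$ is $H_j$. Hence $C_j\Phi$ is a line. Choose a primitive vector $\Pi_j$ on it, and let the $\pi_e$ be its blocks. This proves (a).

Let $f\notin E_j$. Then $\Phi_{\{f\}}\not\subseteq H_j$. After clearing denominators, we find a polynomial vector $x\in\Phi$, free of $y_f$, with $C_jx\ne0$. We have $C_jx=\xi\Pi_j$ for a nonzero polynomial $\xi$, so $\Pi_j$ is free of $y_f$. This proves (b).

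Let $e\in E_j$. Take $x=x_0+y_ex_1\in\Phi\setminus H_j$ as above, scaled so that $x_0,x_1$ are polynomial vectors free of $y_e$. Again $C_jx=\xi\Pi_j$ for a nonzero polynomial $\xi$, so $\Pi_j$ has degree at most one in $y_e$. The coefficient of $y_e^2$ in $Lx=0$ gives $B_ex_1=0$. Hence $\xi\pi_e=B_ex_0$ is free of $y_e$, and so is $\pi_e$.
\end{proof}

By (b) and (c), the vector $\eta_j=\sum_{e\in E_j}y_e\pi_e$ is multiaffine in the variables of $E_j$. Therefore
\begin{equation}\label{eq.G}
G=\begin{bmatrix}
A&\eta_1(\bp)&\cdots&\eta_s(\bp)\\
C_0&0&\cdots&0\\
C_1&-\Pi_1(\bp)&&\\
\vdots&&\ddots&\\
C_s&&&-\Pi_s(\bp)
\end{bmatrix}
\end{equation}
has separated columns over $\FF$, and its first $q$ columns are constant.

\begin{lemma}\label{lem.same}
Let $Z\subseteq\{1,\ldots,s\}$ and $S=\bigcup_{j\in Z}E_j$. Let $G^Z$ be obtained from $G$ by deleting the columns $q+j$ with $j\in Z$. Then $G^Z$ and $\bM_S$ have the same right minimal indices.
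\end{lemma}

\begin{proof}
Regard the null vectors of $G^Z$ as the null vectors $(x,\xi)$ of $G$ with $\xi_j=0$ for $j\in Z$. For such a vector, $B_ex=0$ if $e\in E_0\cup S$, and $B_ex=\xi_j\pi_e(\bp)$ if $e\in E_j$, $j\ge1$. Hence $\bM x=Ax+\sum_j\xi_j\eta_j(\bp)=0$, and $x\in\Nr(\bM_S)$.

Conversely, let $x\in\Nr(\bM_S)$. Then $x$ lies in the span of the image of $\Phi$. By Lemma \ref{lem.partition}(a), $C_0x=0$ and $C_jx=\xi_j\Pi_j(\bp)$ for unique rational functions $\xi_j$, which vanish for $j\in Z$. The same computation shows that $(x,\xi)$ is a null vector of $G$. The vectors $\Pi_j(\bp)$ are primitive by Lemma \ref{lem.subst}. So, if $x$ is polynomial of degree less than $k$, then so is every $\xi_j$. Thus $n_k(G^Z)=n_k(\bM_S)$ for all $k$.
\end{proof}

\section{Generic minimal indices in $\Sp$}\label{sec.generic}

The two previous sections combine to give the main result.

\begin{theorem}\label{thm.main}
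Let $L(y)=A+\sum_{e\in E}y_eB_e$ be an admissible family over an infinite field. This holds, in particular, if all the $B_e$ have rank at most one, or if $L^T=\pm L$ and all the $B_e$ have rank at most three. Let $\ud$ be arbitrary, and let $\nu_S,\omega_S$ be as in Definition \ref{def.phi}. Then the matrices $M\in\Sp$ that satisfy
\begin{equation}\label{eq.main}
n_k(M)=\max_{S\subseteq E}\,(k\nu_S-\omega_S)\qquad\text{for all }k\ge0
\end{equation}
form the complement of a proper algebraic set. The number of their right minimal indices equal to $k$ is $n_{k+1}-2n_k+n_{k-1}$, where $n_{-1}=0$.
\end{theorem}

\begin{proof}
By Section \ref{sec.prelim}, it suffices to prove \eqref{eq.main} for $\bM$. For every $S$, \eqref{eq.line} and \eqref{eq.MS} give
\[
n_k(\bM)\ge n_k(\bM_S)\ge k\nu_S-\omega_S.
\]
Now fix $k$ and apply Corollary \ref{cor.sep} to the matrix \eqref{eq.G}. The set $J$ contains the first $q$ columns, so $G_J=G^Z$ for some $Z$. Let $S=\bigcup_{j\in Z}E_j$. Lemma \ref{lem.same}, applied to $\emptyset$ and to $Z$, gives
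\[
n_k(\bM)=n_k(G)=n_k(G^Z)=n_k(\bM_S).
\]
It also shows that all the right minimal indices of $\bM_S$ are at most $k$. By \eqref{eq.line} and \eqref{eq.MS}, $n_k(\bM_S)=k\nu_S-\omega_S$. The last assertion follows from \eqref{eq.nk}.
\end{proof}

The theorem says that the generic indices are as homogeneous as the subspaces $\Phi_S$ permit, in the following precise sense.

\begin{corollary}\label{cor.homog}
Let $L$ be admissible, with $\nu:=\nu_\emptyset>0$, and put $\omega=\omega_\emptyset$.
\begin{itemize}
\item[\rm(a)] Consider the integer lists $0\le\veps_1\le\cdots\le\veps_\nu$ with sum $\omega$ such that $\veps_1+\cdots+\veps_{\nu_S}\le\omega_S$ for all $S$. The generic right minimal indices form such a list, and it maximizes all the partial sums $\veps_1+\cdots+\veps_l$ simultaneously.
\item[\rm(b)] The generic right minimal indices are almost homogeneous if and only if, for all $S\subseteq E$,
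\[
\omega_S\ge\lfloor\omega/\nu\rfloor\,\nu_S\qquad\text{and}\qquad\omega-\omega_S\le\lceil\omega/\nu\rceil\,(\nu-\nu_S).
\]
\end{itemize}
\end{corollary}

\begin{proof}
For any ordered list, with $n_k$ defined by \eqref{eq.nk}, we have $\veps_1+\cdots+\veps_l=\max_{k\ge0}(kl-n_k)$. So the inequalities in (a) say that $n_k\ge k\nu_S-\omega_S$ for all $k$ and $S$. By \eqref{eq.main}, the generic list satisfies them with the least possible $n_k$ for every $k$. This proves (a).

The indices are almost homogeneous exactly when they lie between $a=\lfloor\omega/\nu\rfloor$ and $b=\lceil\omega/\nu\rceil$. This means that $n_a=0$ and $n_b=b\nu-\omega$, and (b) follows from \eqref{eq.main}.
\end{proof}

The numerical bounds in Definition \ref{def.adm} and Lemma \ref{lem.adm} are the largest ones for which \eqref{eq.main} always holds.

\begin{example}\label{ex.sharp}
Let $d_1=d_2=2$ and
\[
L=\begin{bmatrix}y_1&-1&0\\0&y_2&-1\end{bmatrix}\oplus\begin{bmatrix}y_1&-1&0\\y_2&0&-1\end{bmatrix}.
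\]
The two blocks have null vectors $(1,y_1,y_1y_2)^T$ and $(1,y_1,y_2)^T$. Both $B_1$ and $B_2$ have rank two, and both sums in Definition \ref{def.adm} equal two. The generic indices are $2$ and $4$, so $n_3=1$. However, $\nu_\emptyset=2$, $\omega_\emptyset=6$, and $\Phi_S=0$ for $S\ne\emptyset$. So the maximum in \eqref{eq.main} is $0$ for $k=3$. Since $L$ has full row rank, the families $\left[\begin{smallmatrix}0&L\\\pm L^T&0\end{smallmatrix}\right]$ give the same failure with symmetric or skew-symmetric coefficients of rank four.

Gaps in the polynomials cannot be allowed either. A generic $1\times3$ matrix with entries in $\spn\{1,\la^2\}$ has indices $0,2$, whereas one with arbitrary quadratic entries has indices $1,1$.
\end{example}

\section{Polynomial matrices with given entry degrees}\label{sec.entries}

Let $D=(d_{ij})$ be an $m\times q$ array with entries in $\{-\infty,0,1,2,\ldots\}$, not all equal to $-\infty$. Let $\FF[\la]_D$ be the space of matrices with $\deg M_{ij}\le d_{ij}$, where $d_{ij}=-\infty$ prescribes a zero entry. To make Theorem \ref{thm.main} explicit we only need to identify the spaces $\Phi_S$. The facts required for this belong to the theory of the Dulmage--Mendelsohn and Gallai--Edmonds decompositions \cite{LP,Mur}, and we include short proofs.

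The \emph{support} of a subspace is the set of coordinates that do not vanish identically on it. We also use a standard observation: if $Q(y)x=0$ and $z^TQ(y)=0$, then differentiating the first identity gives
\begin{equation}\label{eq.deriv}
z^T(\partial Q/\partial y_e)\,x=0.
\end{equation}

For a set $J$ of columns, let $R(J)$ be the set of rows $i$ with $d_{ij}\ge0$ for some $j\in J$. Call $J$ \emph{feasible} if there is an injection $\mu:R(J)\to J$ with $d_{i,\mu(i)}\ge0$ for all $i$. In that case, let $w(J)$ be the largest value of $\sum_{i\in R(J)}d_{i,\mu(i)}$. The empty set is feasible, with $w(\emptyset)=0$.

\begin{theorem}\label{thm.entries}
Generically in $\FF[\la]_D$, for all $k\ge0$,
\begin{equation}\label{eq.entries}
n_k(M)=\max_{J\text{ feasible}}\big(k\,(|J|-|R(J)|)-w(J)\big).
\end{equation}
If $D=D^T$ and $\FF$ does not have characteristic two, the same formula holds generically among the symmetric matrices of $\FF[\la]_D$.
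\end{theorem}

\begin{proof}
Let $L$ have an independent variable $y_{ij}$ in each position with $d_{ij}\ge0$ and zeros elsewhere. Its coefficients have rank one. Let $Q_J$ be its submatrix with rows $R(J)$ and columns $J$. The null vectors of $Q_J$, padded with zeros, are the vectors of $\Phi$ supported in $J$. The monomials in the $|R(J)|\times|R(J)|$ minors of $Q_J$ correspond to the injections $\mu$. So $Q_J$ has full row rank exactly when $J$ is feasible, and then its vector of maximal minors has weighted degree $w(J)$. Lemma \ref{lem.subst}, Theorem \ref{thm.forney}, and \eqref{eq.line} give the inequality ``$\ge$'' in \eqref{eq.entries}.

For the converse, fix $S$ and let $J$ be the support of $\Phi_S$. The condition $B_ex=0$ says that one coordinate of $x$ vanishes, so $\Phi_S$ is the padded null space of $Q_J$. Suppose that $z^TQ_J=0$, and let $i\in R(J)$. Choose $j\in J$ with $d_{ij}\ge0$ and $x\in\Phi_S$ with $x_j\ne0$. Then \eqref{eq.deriv} gives $z_ix_j=0$. Hence $z=0$, the set $J$ is feasible, and $\nu_S=|J|-|R(J)|$.

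Every column of $Q_J$ is a combination of the others, so it is omitted by some nonzero maximal minor. A common factor of these minors therefore involves no variable. Thus $\omega_S=w(J)$, and Theorem \ref{thm.main} gives ``$\le$''.

In the symmetric case, let $U$ be the support of the null space of the symmetric family. Take a null vector $x$ with $x_j\ne0$ for all $j\in U$. By \eqref{eq.deriv} with $z=x$, we have $d_{ij}=-\infty$ for all $i,j\in U$. So the columns in $U$, which carry the whole null space, have independent entries. Hence the generic $n_k$ is at most its generic value in $\FF[\la]_D$. That value is the minimum over $\FF[\la]_D$, so the two are equal.
\end{proof}

We can now say exactly when the conclusion of \cite{DV} survives entrywise constraints. Let $q=m+n$ with $n>0$, and suppose that $d_i:=\max_jd_{ij}\ge0$ for all $i$ and that $\delta:=\sum_id_i>0$. The trimmed Sylvester matrix $T_k(M)$ of \cite{DV} is obtained from $S_k(M)$ by deleting zero rows so that $km+\delta$ rows remain. Full-trimmed-Sylvester-rank means that every $T_k(M)$ has full rank, that is, $n_k(M)=\max\{0,kn-\delta\}$ for all $k$.

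\begin{corollary}\label{cor.DV}
With this notation, let $k'=\lceil\delta/n\rceil$. If
\[
k\,(|J|-|R(J)|)-w(J)\le\max\{0,kn-\delta\}
\]
for all feasible $J$ and for $k\in\{k'-1,k'\}$, then a generic matrix of $\FF[\la]_D$ has full-trimmed-Sylvester-rank. Otherwise no matrix of $\FF[\la]_D$ has it.
\end{corollary}

\begin{proof}
The size of $T_k(M)$ gives $n_k(M)\ge\max\{0,kn-\delta\}$. By \cite[Lemma 5.2]{DV}, equality for $k'-1$ and $k'$ implies equality for all $k$. Now use \eqref{eq.entries} and the fact that the generic nullities are the least ones.
\end{proof}

\begin{example}
Suppose that every $d_{ij}$ is $d_i$ or $-\infty$. A feasible $J$ with $|R(J)|=m$ has $w(J)=\delta$, so it satisfies the condition of Corollary \ref{cor.DV}. So does every feasible $J$ with $|J|\le|R(J)|$. If there are no prescribed zeros, these are all the cases, and we recover the genericity theorem of \cite{DV}.

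The same conclusion holds for band matrices, where row $i$ is supported in the columns $i,\ldots,i+n$. Indeed, if $i\notin R(J)$, match each $j\in J$ with row $j$ when $j<i$, and with row $j-n$ when $j>i+n$. This gives $|J|\le|R(J)|$.

In contrast, for
\[
D=\begin{bmatrix}1&1&1&1&9\\2&2&2&2&0\end{bmatrix}
\]
we obtain $n_k=\max\{0,2k-3,3k-11\}$, so the generic indices are $1,2,8$. The row degree bounds $9,2$ alone would give $3,4,4$.
\end{example}

We turn to skew-symmetric matrices. Let $D=D^T$ with $d_{ii}=-\infty$, and let $\mathcal{G}$ be the graph with an edge $\{i,j\}$ of weight $d_{ij}$ whenever $d_{ij}\ge0$. For a vertex set $U$, let $\mathcal{G}_U$ consist of $U$, its neighbors, and the edges that meet $U$. A \emph{maximum matching} is one of maximum cardinality. Let $\df(U)$ be the number of vertices of $\mathcal{G}_U$ missed by a maximum matching of $\mathcal{G}_U$, and let $w'(U)$ be the largest weight of such a matching. Call $U$ \emph{exposed} if it is exactly the set of vertices of $\mathcal{G}_U$ that are missed by at least one maximum matching.

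\begin{theorem}\label{thm.skew}
Generically among the skew-symmetric matrices of $\FF[\la]_D$, for all $k\ge0$,
\[
n_k(M)=\max_{U\text{ exposed}}\big(k\,\df(U)-w'(U)\big).
\]
\end{theorem}

\begin{proof}
Let $L$ and $Q_U$ be the skew-symmetric matrices with one variable for each edge of $\mathcal{G}$ and of $\mathcal{G}_U$, respectively. The coefficients of $L$ have rank two. For $x$ supported in $U$, the equations $Lx=0$ and $Q_Ux=0$ are equivalent.

The monomials of a principal Pfaffian of $Q_U$ are the perfect matchings of the corresponding vertex set. Hence $Q_U$ has nullity $\df(U)$. Write $Q_U=Y^T\Omega Y$, with $Y$ of full row rank and $\Omega$ alternating and nonsingular. The principal Pfaffians of order $\rank Q_U$ are $\operatorname{Pf}(\Omega)$ times the maximal minors of $Y$. So the null space of $Q_U$ has a Pl\"ucker vector whose entry at $I$ is, up to sign, the Pfaffian obtained by deleting the vertices in $I$. This vector has weighted degree $w'(U)$. It also shows that the support of the null space is the set of vertices missed by some maximum matching. If $U$ is exposed, this null space therefore embeds in $\Phi$, and ``$\ge$'' follows as in Theorem \ref{thm.entries}.

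For the converse, fix $S$ and let $U$ be the support of $\Phi_S$. The condition $B_ex=0$ says that two coordinates vanish, so $\Phi_S$ consists of all the vectors of $\Phi$ supported in $U$. Let $Q_Uz=0$, and let $i\notin U$ be a neighbor of $j\in U$. Choose $x\in\Phi_S$ with $x_j\ne0$. By \eqref{eq.deriv}, $z_ix_j=z_jx_i=0$. So $z$ is supported in $U$. Hence the padded null space of $Q_U$ is $\Phi_S$, the set $U$ is exposed, and $\nu_S=\df(U)$.

Every edge of $\mathcal{G}_U$ has an end in $U$, and that end is omitted by one of the nonzero Pfaffians above. So these Pfaffians have no common factor, and $\omega_S=w'(U)$. Theorem \ref{thm.main} completes the proof.
\end{proof}

\begin{example}
Let $\mathcal{G}$ consist of three disjoint triangles, whose edges have weights $a\le b\le c$, respectively, and of a tenth vertex joined to one vertex of each triangle by an edge of weight $0$. The nonempty exposed sets are the unions of two or three triangles. Thus
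\[
n_k=\max\{0,\ k-a-b,\ 2k-a-b-c\}.
\]
The two generic indices are $a+b$ and $c$ if $c\ge a+b$. Otherwise they are almost homogeneous with sum $a+b+c$. Without skew-symmetry, a generic matrix with these entry degrees is nonsingular and has no minimal indices.
\end{example}

\section{Robustness of the generic minimal indices and bases}\label{sec.robust}

In this section $\FF$ is $\mathbb{R}$ or $\mathbb{C}$, and $L\ne0$ is admissible, with generic right minimal indices $\veps_1\le\cdots\le\veps_\nu$ and $\nu>0$. The matrices with these indices form an open and dense subset of $\Sp$. So they are exactly the matrices whose right minimal indices are unchanged by all small perturbations in $\Sp$. The bounds below follow the approach of \cite[Sections 7 and 8]{DV}, with full ranks replaced by the largest possible ranks
\[
\rho_k=kq-\max_{S\subseteq E}(k\nu_S-\omega_S).
\]
Singular values are written $\sigma_1\ge\sigma_2\ge\cdots$, and $\|N\|_F$ is the Euclidean norm of all the coefficients of $N(\la)$.

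\begin{theorem}\label{thm.robust}
Let $M\in\Sp$ have the generic right minimal indices. Let $\mathcal{K}$ consist of $md+1$ and of the positive numbers among the $\veps_i$ and $\veps_i+1$. Put
\[
\beta_k=\frac{\sigma_{\rho_k}(S_k(M))}{\sqrt{k}},\qquad\theta_1=\min_{k\in\mathcal{K}}\beta_k,\qquad\theta_2=\min_i\beta_{\veps_i+1}.
\]
Let $\widetilde{M}\in\Sp$ and $\zeta=\|S_1(M)-S_1(\widetilde{M})\|_2$.
\begin{itemize}
\item[\rm(a)] If $\zeta<\theta_1$, then $\widetilde{M}$ has the generic right minimal indices.
\item[\rm(b)] Let the columns of $N$ be a minimal basis of $\Nr(M)$, and let $N_{hc}$ be the matrix of their leading coefficients. If $\zeta<\theta_1\,\sigma_\nu(N_{hc})/\|N\|_F$, then $\Nr(\widetilde{M})$ has a minimal basis $\widetilde{N}$ with
\[
\frac{\|N-\widetilde{N}\|_F}{\|N\|_F}\le\frac{\zeta}{\theta_2}.
\]
\item[\rm(c)] Suppose that $M$ is a minimal basis and that each of its rows has the largest degree possible in $\Sp$. Then $md+1$ need not be added to $\mathcal{K}$, and $\widetilde{M}$ in {\rm(a)} is also a minimal basis.
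\end{itemize}
\end{theorem}

\begin{proof}
(a) Each of the $k$ block columns of $S_k(M)-S_k(\widetilde{M})$ has norm $\zeta$, so this matrix has norm at most $\sqrt{k}\,\zeta$. For $k\in\mathcal{K}$ this gives $\rank S_k(\widetilde{M})\ge\rho_k$. Since $\rho_k$ is the largest possible rank, $n_k(\widetilde{M})=n_k(M)$ for these $k$. The sequence $n_k(\widetilde{M})$ is convex and is bounded below by $n_k(M)$, which is affine between consecutive elements of $\mathcal{K}\cup\{0\}$. So the two sequences agree for all $k\le md+1$, and the indices coincide.

(b) Since $\sigma_\nu(N_{hc})\le\|N\|_F$, part (a) applies. Let $k=\veps_i+1$. A unit vector $z\in\ker S_k(\widetilde{M})$ satisfies $\|S_k(M)z\|_2\le\sqrt{k}\,\zeta$, so its distance to $\ker S_k(M)$ is at most $\zeta/\beta_k$. The two kernels have equal dimension, so the same bound holds with their roles exchanged \cite{SS}. Project the coefficient vector of the $i$th column of $N$, of degree $\veps_i$, orthogonally onto $\ker S_k(\widetilde{M})$. Doing this for every $i$ gives $\widetilde{N}$ with $\widetilde{M}\widetilde{N}=0$ and the stated bound.

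Since $\theta_1\le\theta_2$, we have $\|N-\widetilde{N}\|_F<\sigma_\nu(N_{hc})$. So the coefficients of $\la^{\veps_i}$ in the respective columns of $\widetilde{N}$ are linearly independent. These columns are therefore a basis of $\Nr(\widetilde{M})$ with degrees $\veps_1,\ldots,\veps_\nu$, that is, a minimal basis.

(c) Without $md+1$, the argument in (a) still gives $n_k(\widetilde{M})=n_k(M)$ for $k\le\veps_\nu+1$. By Theorem \ref{thm.forney}, the row degrees of $M$ have sum $\omega=\sum_i\veps_i$. For $k=\veps_\nu+1$ we thus have $\rho_k=km+\omega$, so $T_k(\widetilde{M})$ has full row rank. A matrix with a trimmed Sylvester matrix of full row rank is a minimal basis \cite[Corollary 4.3]{DV}. Hence $\widetilde{M}$ has exactly $\nu$ right minimal indices, and they are those of $M$. The proof of (b) is unchanged.
\end{proof}

\begin{remark}
In the space with given row degrees, part (c) applies, and $\theta_1,\theta_2$ are the quantities of \cite[Theorem 8.1]{DV}. Part (b) then allows twice the radius of that theorem and gives half its error bound.
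\end{remark}

\section{Conclusions}\label{sec.conclusions}

The almost homogeneity found in \cite{DV,VD} is one case of a general rule. In an admissible family, the generic right minimal indices are the most homogeneous list compatible with the subspaces $\Phi_S$. The rule holds over every infinite field and for all degree bounds. It covers prescribed zeros, fixed constant entries, symmetry, and skew-symmetry, and it supplies the ranks needed for a perturbation theory in these spaces. Example \ref{ex.sharp} shows that further obstructions appear for coefficients of higher rank and for polynomials with gaps. Those cases are not settled here.

\end{document}
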